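# The Optimal Prefactor in the Method of Types for MDPs: Chi-Square Tails at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of types bounds the probability of an atypical empirical pair measure by $\mathrm e^{-x}$ times a prefactor, where $x$ is the total entropy cost. For a state–action chain on $m$ points observed for $n$ steps, Banerjee et al. [2026] obtain the prefactor $(n+1)^{m^2+\lceil\log_2m\rceil}$. For $m\ge3$ we replace it by $C^d(1+\min\{x,n\}/d)^{d/2-1}$, where $d=m(m-1)$ and $C$ is universal. The bound holds for every transition matrix, and a finite-sample lower bound matches it up to the value of $C$. Consequently, the likelihood ratio statistic is stochastically dominated at every sample size by its chi-square limit shifted by $O(d)$. We prove corresponding results for the empirical kernel of a Markov decision process, including known sparse supports with enough disjoint spanning trees. The domination fails for two-state and birth–death chains. We apply the bounds to offline reinforcement learning and source coding.

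## 1 Introduction

A Markov decision process (MDP) run under a stationary policy produces a trajectory $\{(X_i,a_i)\}_{i\ge0}$ of states and actions. Inference about its transition kernel $M$ rests on the transition counts of this trajectory. The method of types [Csiszár, 1998] controls these counts at a finite sample size. This paper determines how large its polynomial prefactor has to be.

Let $N_o$ count the visits to a state–action pair $o$ in the first $n$ steps, and let $\hat M_o$ be the empirical law of the next state. The entropy cost of the data is

$$G_n:=\sum_oN_o\,\mathrm{KL}(\hat M_o\|M_o).\tag{1.1}$$

For a fixed ergodic model with $d$ free parameters, $2G_n$ converges in law to $\chi^2_d$ [Anderson and Goodman, 1957, Billingsley, 1961]. The limiting tail of $G_n$ is thus of order $x^{d/2-1}\mathrm e^{-x}$. The convergence is not uniform: a model may have rare transitions, transient states, or a mixing time far longer than $n$. We ask whether the limiting tail is nevertheless an upper bound for all models at once. Our contributions are the following.

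1. **The optimal type bound.** Theorem 4.1 gives matching finite-sample upper and lower bounds on the worst-case prefactor for the empirical pair measure.
2. **Chi-square domination for MDP kernels.** Theorem 4.2 gives the chi-square tail for $G_n$, counting only the free parameters of $M$. Proposition 4.4 shows that a connectivity condition and a shift of order $d$ are both needed.
3. **Applications.** We obtain confidence sets whose threshold depends on neither $n$ nor mixing, and sharper bounds for universal source codes.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results and sketches the argument, and Section 5 gives applications. Full proofs are in the appendices.

## 2 Background and Related Literature

Type bounds for Markov chains rest on the counting formula of Whittle [1955]; see Boza [1971], Davisson et al. [1981] and Natarajan [1985]. Our starting point is Banerjee et al. [2026, Theorem 4.1], who prove an upper bound with prefactor $(n+1)^{m^2+\lceil\log_2m\rceil}$ and a subsequential lower exponent. They make no claim about the optimal prefactor.

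Better kernel-uniform bounds follow from mixture martingales. The mixture of Krichevsky and Trofimov [1981] gives a prefactor of order $n^{d/2}$. For MDPs with $S$ states, Al Marjani et al. [2021], building on Jonsson et al. [2020], bound $G_n$ by $\log(1/\alpha)+(S-1)\sum_o\log(\mathrm e[1+N_o/(S-1)])$ with probability $1-\alpha$. These bounds allow adaptive sampling, but they grow with $n$. Bensimon et al. [2026] obtain mixing-free estimation guarantees in Rényi divergence rate, also with a prefactor polynomial in $n$. Van Handel [2011] bounds the likelihood ratio with constants that depend on the chain. Watanabe and Hayashi [2017] and Moulos and Anantharam [2019] do the same for additive functionals.

More is known for independent samples. Kallenberg [1985] studies the exact order of the multinomial tail under conditions on the cell probabilities. Distribution-free improvements on type counting are due to Mardia et al. [2020], Agrawal [2020] and Guo and Richardson [2021]. Agrawal's bound is $(\mathrm ex/d)^d\mathrm e^{-x}$ for $x>d$.

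Our proof borrows three tools besides Whittle's formula. Summing maximized likelihoods cell by cell is standard in universal coding [Rissanen, 1996]. The moves that preserve the margins of a table are those of Diaconis and Sturmfels [1998]. Late first visits are controlled by an inequality of Norris, Peres and Zhai [2017].

**Open question.** *What is the smallest prefactor for which the type bound holds for all transition kernels, and is it the one predicted by the chi-square limit?*

## 3 Problem Statement

**Notations.** The state space $\mathcal X$ has $S\ge2$ elements, the action space has $A\ge1$ elements, and $m=SA$. A *row* is a state–action pair $o=(s,a)$. An *entry* $e=(o,t)$ is a transition from $s$ to $t$ under $a$. In a formula involving $e$, the letters $o$ and $s$ denote its row and its source state. Given the past, $a_i$ is drawn from $\pi(\cdot\mid X_i)$ and $X_{i+1}$ from $M_{(X_i,a_i)}$. We write $\pi_o=\pi(a\mid s)$ and

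$$N_e:=\sum_{i=0}^{n-1}\mathbb 1[(X_i,a_i,X_{i+1})=e],\qquad N_o:=\sum_tN_{o,t},\qquad N_s:=\sum_aN_{(s,a)},\qquad \hat M_e:=\frac{N_e}{N_o}.$$

Unvisited rows contribute zero to (1.1). The letter $C$ denotes a universal constant that may change between occurrences. Logarithms are natural unless a base is shown, $0\log0=0$, and $x\wedge n=\min\{x,n\}$.

**Definition 3.1.** A *pattern* is a set $\mathcal E$ of entries containing at least two entries of every row. Its dimension is $d:=|\mathcal E|-m$, and we put $\bar d:=d+S\log d$. A kernel is *supported in* $\mathcal E$ if it vanishes outside $\mathcal E$. It may also have zeros inside $\mathcal E$.

Always $S\le m\le d$ and $|\mathcal E|\le2d$. The *full* pattern contains all entries. It has $d=SA(S-1)$ and $\bar d\le Cd$.

**Definition 3.2.** A pattern *packs $p$ trees* if it has $p$ disjoint subsets such that each is a spanning tree of $\mathcal X$ when directions and actions are ignored, and their union misses at least one entry of $\mathcal E$ in every row. With $q:=d-S+1$, the pattern is *thick* if it packs $p$ trees for some $p$ with $1/p+1/q<1/2$.

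**Remark 3.3.** Packing $p$ trees forces $q\ge(p-1)(S-1)$, so three trees suffice when $S\ge5$. The full pattern packs the $m$ stars $\{(s,a,t):t\ne s\}$. It is therefore thick whenever $d\ge6$, except for $(S,A)=(3,1)$.

### 3.1 Goals

1. **Find the optimal prefactor for pair types,** with no assumption on the chain.
2. **Obtain the correct degrees of freedom for the learned kernel,** without paying for the policy or for known zeros.

## 4 Theoretical Results

Let $\{Z_i\}$ be a time-homogeneous Markov chain on $m$ points with transition matrix $M_{pair}$, for example $Z_i=(X_i,a_i)$. Define

$$L_n^{(2)}:=\frac1n\sum_{i=0}^{n-1}\delta_{(Z_i,Z_{i+1})},\qquad I(\nu):=\sum_{o,o'}\nu_{o,o'}\log\frac{\nu_{o,o'}}{\bar\nu_oM_{pair}(o,o')},\qquad\bar\nu_o:=\sum_{o'}\nu_{o,o'}.$$

A measure is *balanced* if its two marginals agree. We use the same formula for $I$ on unbalanced measures. Since $I$ is homogeneous of degree one, the total cost $nI(L_n^{(2)})$ depends only on the counts, and not on how they are normalized.

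**Theorem 4.1 (Matching finite-sample type bounds).** *There is a universal constant $C$ such that the following holds for all $m\ge3$, with $d=m(m-1)$. For every $M_{pair}$, every initial law, every $n\ge1$ and every set $\mathcal O$ of pair measures, with $x:=n\inf_{\mathcal O}I$,*

$$\mathbb P\big(L_n^{(2)}\in\mathcal O\big)\le C^d\Big(1+\frac{x\wedge n}{d}\Big)^{d/2-1}\mathrm e^{-x}.\tag{4.1}$$

*Conversely, let all entries of $M_{pair}$ equal $1/m$, let $n\ge Cd$ and $0\le x\le n/C$, and let $\mathcal O$ consist of the balanced probability measures with $nI(\nu)\ge x$. Then*

$$\mathbb P\big(L_n^{(2)}\in\mathcal O\big)\ge C^{-d}\Big(1+\frac xd\Big)^{d/2-1}\mathrm e^{-x}.\tag{4.2}$$

The upper bound is the one-action case of the next result.

**Theorem 4.2 (Chi-square domination).** *Let $\mathcal E$ be a thick pattern, or a full pattern with $d\ge6$. For every $M$ supported in $\mathcal E$, every stationary policy, every initial law, every $n\ge1$ and every $x\ge0$,*

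$$\mathbb P(G_n\ge x)\le C^{\bar d}\Big(1+\frac{x\wedge n}{d}\Big)^{d/2-1}\mathrm e^{-x},\tag{4.3}$$

$$\mathbb P\big(G_n\ge x+C\bar d\big)\le\mathbb P\big(\chi^2_d\ge2x\big).\tag{4.4}$$

**Remark 4.3.** Neither irreducibility nor aperiodicity is assumed. For a fixed set $\mathcal O$, (4.1) lowers the power of $n$ from $m^2+\lceil\log_2m\rceil$ to $m(m-1)/2-1$. At a fixed cost $x$, it removes the growth in $n$. The exponent $d/2-1$ is also beyond Chernoff's method, which gives $x^{d/2}\mathrm e^{-x}$ even when applied to the limit law.

**Proof Sketch.** The full proofs are in Sections C and D.

**Step 1:** The probability of a type is a combinatorial weight $W$ times the exponential of minus its cost. It suffices to bound the total weight of a shell $\{x\le G_n<x+1\}$ by about $y^{d/2-1}$, where $y\approx1+(x\wedge n)/d$.

**Step 2:** We split the types into dyadic boxes. In each box the ball $\{G_n\le x\}$ has weight at most about $y^{d/2}$, and a lattice-point estimate gains the factor $1/y$ for the shell. Apart from a few distinguished entries, each entry with count $k<y$ gains a further factor $\sqrt{k/y}$.

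**Step 3:** Without mixing, many boxes meet the shell. A cut of $\mathcal X$ that is crossed $k<y$ times leaves about $y/k$ possible scales for the relative time spent on its two sides.

**Step 4:** Every spanning tree crosses that cut. Two disjoint trees just offset the factor $y/k$, and thickness leaves a margin that makes the sum over boxes converge. Three-state chains need an additional argument. □

The next proposition shows that the shift and the connectivity condition cannot be dropped.

**Proposition 4.4.** *Let $A=1$.*

*(a) For the full pattern and all large $S$, (4.4) fails if $C\bar d$ is replaced by $d/20$.*

*(b) For $S\ge2$, the birth–death pattern $\{(s,t):|s-t|\le1\}$ packs two trees and has $d=2(S-1)$. There is no constant $C_S$ such that $\mathbb P(G_n\ge x)\le C_S(1+x)^{d/2-1}\mathrm e^{-x}$ for all $n$, all $x$, and all chains supported in this pattern. In particular, (4.1) is false for $m=2$.*

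### 4.1 Extensions to Uncertainty Quantification and Hypothesis Testing

For $\alpha\in(0,1)$ put

$$r_\alpha:=\log\frac1\alpha+\Big(\frac d2-1\Big)\log\Big(1+\frac{\log(1/\alpha)}d\Big)+C\bar d.$$

Let $\mathcal U_\alpha$ be the set of kernels $M'$ supported in $\mathcal E$ with $\sum_oN_o\mathrm{KL}(\hat M_o\|M'_o)\le r_\alpha$.

**Proposition 4.5.** *In the setting of Theorem 4.2, and for a sufficiently large universal $C$, we have $\mathbb P(M\notin\mathcal U_\alpha)\le\alpha$ for every $n$.*

Thus, for any functional $\psi$, rejecting $H_0:\psi(M)\le c$ when $\inf_{\mathcal U_\alpha}\psi>c$ gives a test of level $\alpha$. Banerjee et al. [2026] use this construction for pair measures, with threshold $\log(1/\alpha)+(m^2+\lceil\log_2m\rceil)\log(n+1)$.

## 5 Applications

### 5.1 Uncertainty Quantification for Reinforcement Learning

Fix known rewards and a discount factor. Let $V_\Pi(M')$ and $Q_\Pi(M')$ be the value and Q-functions of a target policy $\Pi$ under a kernel $M'$.

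**Proposition 5.1.** *In the setting of Theorem 4.2, with probability at least $1-\alpha$, coordinatewise and simultaneously for all $\Pi$,*

$$\inf_{\mathcal U_\alpha}V_\Pi\le V_\Pi(M)\le\sup_{\mathcal U_\alpha}V_\Pi,\qquad\inf_{\mathcal U_\alpha}Q_\Pi\le Q_\Pi(M)\le\sup_{\mathcal U_\alpha}Q_\Pi.$$

The target policy may therefore be chosen from the data, and the behavior policy need not be known.

### 5.2 Finite Sample Rates in Source Coding

Let $D(\nu):=-\sum\nu_{o,o'}\log(\nu_{o,o'}/\bar\nu_o)$. The universal codebook $A_n(R)$ consists of the blocks $(z_0,\dots,z_n)$ with $D(L_n^{(2)})<R$. Let $E_n(R)$ be the infimum of $I$ over the pair measures of the remaining blocks.

**Proposition 5.2.** *In the setting of Theorem 4.1, for $0<R\le\log m$,*

$$|A_n(R)|\le C^d\Big(1+\frac nd\Big)^{d/2-1}\mathrm e^{nR},\qquad\mathbb P\big(Z_{0:n}\notin A_n(R)\big)\le C^d\Big(1+\frac nd\Big)^{d/2-1}\mathrm e^{-nE_n(R)}.$$

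## 6 Conclusion

For Markov chains on at least three points, the optimal kernel-uniform prefactor is that of the chi-square limit, up to a factor exponential in the dimension. The same tail bounds the entropy cost of an MDP kernel on any thick pattern.

**Limitations and Future Outlook.** The constant $C$ is not optimized, so earlier explicit bounds may be numerically smaller for short trajectories. The results concern a deterministic sample size and a stationary policy. The lower bound (4.2) shows worst-case optimality and is not a statement about every set $\mathcal O$. Theorem 4.2 does not cover the kernel of an MDP with $(S,A)=(2,2)$, although Theorem 4.1 covers its pair process. We do not know whether the term $S\log d$ is needed for sparse patterns.

## A Proofs of Applications

*Proof of Propositions 4.5 and 5.1.* Put $\ell=\log(1/\alpha)$, and let $\Delta$ be the last term of $r_\alpha$. Then $r_\alpha\le3\ell/2+\Delta$, so $1+r_\alpha/d\le\frac32(1+\ell/d)\mathrm e^{\Delta/d}$. By (4.3), $\mathbb P(G_n\ge r_\alpha)\le C^{\bar d}\mathrm e^{-\Delta/2}\alpha$. This is at most $\alpha$ when $\Delta$ is a large universal multiple of $\bar d$. The inequalities of Proposition 5.1 hold whenever $M\in\mathcal U_\alpha$. □

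*Proof of Proposition 5.2.* The error bound is (4.1). For the size bound, apply (4.1) to independent uniform symbols. Each block then has probability $m^{-n-1}$, and $I=\log m-D$. □

## B Technical Desiderata

By conditioning, we may assume that $X_0=u$ is fixed. An *array* is a vector $N\in\mathbb Z_{\ge0}^{\mathcal E}$ of total $n$ such that, for some final state $v$,

$$N_s-\sum_oN_{o,s}=\mathbb 1[s=u]-\mathbb 1[s=v]\quad\text{for all }s.$$

A *type* is an array realized by a trajectory from $u$ that uses entries of $\mathcal E$.

We use Whittle's formula in its spanning-tree form [van Aardenne-Ehrenfest and de Bruijn, 1951, Whittle, 1955]. The number of trajectories realizing an array $N$ is

$$\tau(N)\frac{\prod_sN_s!}{\prod_eN_e!},\qquad\tau(N):=\sum_F\prod_{e\in F}\frac{N_e}{N_s}.$$

Here $F$ ranges over the choices of one entry out of each $s\ne v$ with $N_s>0$ that form a tree directed towards $v$. These entries are the last exits of the trajectory. In particular, an array with the same support and final state as a type is itself a type.

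Let $\varphi(k,\mu):=k\log(k/\mu)-k+\mu$. It satisfies

$$(\sqrt k-\sqrt\mu)^2\le\varphi(k,\mu)\le(k-\mu)^2/\mu.\tag{B.1}$$

The kernel cost and the policy cost of a type are

$$G(N):=\sum_e\varphi(N_e,N_oM_e),\qquad H(N):=\sum_o\varphi(N_o,N_s\pi_o).$$

Then $G_n=G(N)$, and $G+H=\sum_e\varphi(N_e,\mu_e)$ with $\mu_e:=N_s\pi_oM_e$. Whittle's formula gives

$$\mathbb P(N)=W(N)\,\mathrm e^{-G(N)-H(N)},\qquad W(N):=\tau(N)\frac{\prod_e\omega(N_e)}{\prod_s\omega(N_s)},\tag{B.2}$$

where $\omega(j):=j^j\mathrm e^{-j}/j!$ is within a constant factor of $(1+j)^{-1/2}$. The weight $W$ does not depend on $(M,\pi)$. We extend it additively to sets of types.

We also need two lattice counts. For $y\ge1$ and $r_i\in[1,\infty]$,

$$\#\{\zeta\in\mathbb Z^k:|\zeta_i|\le r_i,\ \|\zeta\|_2^2\le\rho\}\le\mathrm e^{\rho/y}\prod_i\sum_{|j|\le r_i}\mathrm e^{-j^2/y}\le\mathrm e^{\rho/y}\prod_i3(r_i\wedge\sqrt y).\tag{B.3}$$

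**Lemma B.1 (Lattice points in a convex shell).** *Let $\sigma_1,\sigma_2\ge1$. Let $\Omega\subset\mathbb R^2$ be compact and convex, with projection on the $i$-th axis of length at most $\sigma_i^2$. Suppose that $\Psi$ is continuous and $\Psi(w)-\sum_iw_i^2/\sigma_i^2$ is convex on $\Omega$. Then, for every $x$, at most $C\sigma_1\sigma_2$ integer points of $\Omega$ satisfy $x\le\Psi<x+1$.*

*Proof.* Assume $\sigma_1\le\sigma_2$, and put $g(w_1)=\min_{w_2}\Psi(w_1,w_2)$. The function $g(w_1)-w_1^2/\sigma_1^2$ is convex. Hence the integers $j$ with $g(j)<x+1$, if there are any, form an interval $[j_0,j_1]$, on which

$$\delta_j:=x+1-g(j)\ge(j-j_0)(j_1-j)/\sigma_1^2.$$

Fix such a $j$ and one side of the minimizer on the line $w_1=j$. Let $\psi(r)$ be the value of $\Psi-g(j)$ at distance $r$ from the minimizer. Strong convexity gives $\psi(r)\ge r^2/\sigma_2^2$. If $r<r'$ both lie in the shell, then $r'\le\sigma_2\sqrt{\delta_j}$, and convexity gives $r/r'\ge\psi(r)/\psi(r')\ge1-1/\delta_j$. Thus $r'-r\le\sigma_2(1\wedge\delta_j^{-1/2})$. Summing over both sides and over $j$, the count is at most

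$$2(\sigma_1^2+1)+4\sigma_2+2\sigma_1\sigma_2\sum_{j_0<j<j_1}\big((j-j_0)(j_1-j)\big)^{-1/2}\le C\sigma_1\sigma_2.\qquad\square$$

## C Proof of Theorem 4.2

**Step I: Reduction to a shell.** For $x\ge0$ and $h\ge1$, let $\mathcal S=\mathcal S(x,h)$ be the set of types with $x\le G<x+1$ and $H\le h$. Let $y$ be the smallest power of two that is at least $2+((x+h)\wedge n)/d$. Then $y\ge2$ and $(x+h+1)\wedge n\le dy$. We will prove

$$W(\mathcal S)\le C^{\bar d}\,\mathrm e^{h/4}\,y^{d/2-1}.\tag{C.1}$$

To deduce (4.3), note that (B.2) gives

$$\mathbb P(G_n\ge x)\le\sum_{i,j\ge0}\mathrm e^{-x-i-j}\,W\big(\mathcal S(x+i,j+1)\big).$$

In the $(i,j)$ term, $y\le4(1+(x\wedge n)/d)\,\mathrm e^{(i+j+1)/d}$. After inserting (C.1), the remaining series is a constant multiple of $\sum_{i,j}\mathrm e^{-i/2-j/4}$, which converges.

To deduce (4.4), integrate the gamma density over $[x+d,\infty)$ and use $\Gamma(d/2)\le d^{d/2-1}$. This gives

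$$\mathbb P(\chi^2_d\ge2x)\ge\mathrm e^{-d}(1+x/d)^{d/2-1}\mathrm e^{-x}.$$

By (4.3), $\mathbb P(G_n\ge x+\Delta)\le C^{\bar d}\mathrm e^{-\Delta/2}(1+x/d)^{d/2-1}\mathrm e^{-x}$. It suffices to take $\Delta$ to be a large multiple of $\bar d$.

**Step II: The shell within one box.** Let $K_e$ be the largest power of two not exceeding $N_e$, with $K_e=0$ if $N_e=0$. Define $K_o$ and $K_s$ by summation. A *box* $\mathsf B$ is the set of types with given $v$ and $K$. Its enlargement $\mathsf B^+$ consists of the arrays with final state $v$ and $K_e/2\le N_e\le3K_e$ for all $e$. These arrays are types, and by (B.2), $W$ varies on $\mathsf B^+$ by a factor of at most $C^d$. Put

$$\kappa_e:=\max\{K_e,1\}\wedge y,\qquad b_e:=\log_2(y/\kappa_e)\in\mathbb Z_{\ge0}.$$

The positive entries form a directed graph on the visited states. A trajectory passes through its strongly connected components in succession. It leaves each component but the last through a single entry, which has count one. Let $J$ be the sum of $K_s$ over the last component, which contains $v$.

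Sort $\mathcal E$ by decreasing $K_e$, breaking ties by a fixed rule. Call the first entry of each row its *pivot*. There are $d$ non-pivots.

**Lemma C.1.** *Let $\mathcal R$ be the set of $N\in\mathsf B^+$ with $H\le h$ and $\sum_e(\sqrt{N_e}-\sqrt{N_oM_e})^2\le5dy$. Then*

$$W(\mathcal R)\le C^d\mathrm e^{h/4}\,\frac{J+1}n\prod_{e\text{ non-pivot}}\sqrt{\kappa_e}.$$

*Proof.* Partition $\mathcal R$ into cells according to the integers

$$z_e=\big\lfloor\sqrt{K_e}\log(N_e/N_o)\big\rfloor,\qquad z_o=\big\lfloor\sqrt{K_o}\log(N_o/N_s)\big\rfloor,$$

which we set to zero when $K_e=0$ or $K_o=0$, respectively.

We first count the cells. For $N,N'\in\mathcal R$ and $K_e>0$, both $\hat M_e$ and $\hat M'_e$ are within a factor $6$ of $K_e/K_o$. Hence

$$|z_e-z'_e|\le C\sqrt{K_e},\qquad|z_e-z'_e|\le1+C\sqrt{K_o}\,\Big|\sqrt{\hat M_e}-\sqrt{\hat M'_e}\Big|.$$

The triangle inequality through $\sqrt{M_e}$ gives $\sum_e(z_e-z'_e)^2\le Cdy$. By (B.3), the non-pivot coordinates take at most $C^d\prod\sqrt{\kappa_e}$ values.

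In the same way, (B.1) and $H\le h$ give $\sum_o(z_o-z'_o)^2\le C_1(d+h)$ for a universal $C_1\ge1$. By (B.3) with $4C_1$ in place of $y$, these coordinates take at most $C^d\mathrm e^{h/4}$ values.

Suppose that the non-pivot coordinates of $N$ and $N'$ agree in a row $o$ with $\ell_o$ entries. Then $|\hat M_e-\hat M'_e|\le C\sqrt{K_e}/K_o$ for each non-pivot of that row. Rows sum to one and the pivot has the largest $K_e$, so the pivot coordinates differ by at most $C\ell_o$. The pivots thus contribute a factor $\prod_oC\ell_o\le C^d$.

It remains to show that each cell has weight at most $C^d(J+1)/n$. Fix $N'$ in the cell. Let $\mathbb P'$ be the law of the MDP with the empirical kernel and policy of $N'$, chosen arbitrarily where undefined. For $N$ in the cell and $K_e>0$, the number $\eta_e=\log(\hat M'_e/\hat M_e)$ satisfies $|\eta_e|\le K_e^{-1/2}\le1$. The two types have the same support, so the kernel cost of $N$ under $\mathbb P'$ is

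$$\sum_eN_e(\mathrm e^{\eta_e}-1-\eta_e)\le\sum_eN_e\eta_e^2\le3|\mathcal E|.$$

The policy cost is likewise at most $3m$. By (B.2), $W(N)\le\mathrm e^{9d}\,\mathbb P'(N)$.

A trajectory with type in $\mathsf B^+$ makes at most $3J$ steps within the last component. It therefore first visits $v$ at a time in $[n-3J,n]$. Norris et al. [2017, Proposition 1.1] prove that, in any Markov chain on $S$ states, the first visit to a given state occurs at a given time $i>S$ with probability at most $S/i$. This bound is trivial for $1\le i\le S$. Applied to the state chain under $\mathbb P'$, it shows that the cell has probability at most $6S(J+1)/n$ when $3J\le n/2$. When $3J>n/2$, that quantity exceeds one. □

Now view $\mathcal E$ as a bipartite graph between rows and target states. Go through the sorted entries, keeping each one unless it closes a cycle with entries already kept. Every pivot is kept, and at least $|\mathcal E|-(m+S-1)=q\ge3$ entries are rejected. Let $e_1,e_2$ be the first two rejected entries. Since $b_e$ is nondecreasing along the list,

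$$B:=\sum_{e\text{ non-pivot}}b_e,\qquad B':=B-b_{e_1}-b_{e_2}\ge(1-2/q)B.\tag{C.2}$$

**Lemma C.2.** $\ W(\mathcal S\cap\mathsf B)\le C^d\mathrm e^{h/4}\,\dfrac{J+1}n\,y^{d/2-1}\,2^{-B'/2}$.

*Proof.* Let $\gamma_i\in\{0,\pm1\}^{\mathcal E}$ alternate in sign around the cycle closed by $e_i$, so that $\gamma_i(e_j)=\mathbb 1[i=j]$. Every entry of this cycle has $K_e\ge K_{e_i}$. Adding $\gamma_i$ preserves all row and column sums, and hence preserves $n$, $v$ and $H$. Put $k_i=\max\{K_{e_i},1\}$.

Fix $N\in\mathcal S\cap\mathsf B$, and let $N(w)=N+w_1\gamma_1+w_2\gamma_2$. On $\Omega=\{w:K_e\le N_e(w)\le2K_e\text{ for all }e\}$, the function $G(N(w))$ is a sum of finite convex terms. The term of $e_i$ depends only on $w_i$ and has second derivative at least $1/(2k_i)$, unless $K_{e_i}=0$, in which case $w_i=0$ on $\Omega$. Lemma B.1 with $\sigma_i^2=4k_i$ shows that the coset $N+\mathbb Z\gamma_1+\mathbb Z\gamma_2$ contains at most $C\sqrt{k_1k_2}$ points of $\mathcal S\cap\mathsf B$.

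Next take integers $|w_i|\le\frac14\sqrt{k_i\kappa_{e_i}}$. Each $N_e$ then changes by at most $\frac12(K_e\wedge\sqrt{K_ey})$. So $N(w)\in\mathsf B^+$, and each $\sqrt{N_e}$ changes by at most $\sqrt y/2$. By (B.1),

$$\sum_e\big(\sqrt{N_e}-\sqrt{N_oM_e}\big)^2\le G(N)\wedge2n\le2dy.$$

The corresponding sum for $N(w)$ is at most $4dy+dy$, so $N(w)\in\mathcal R$. The same coset therefore contains at least $\frac1{16}\sqrt{k_1k_2\kappa_{e_1}\kappa_{e_2}}$ points of $\mathcal R$.

Summing over cosets gives $|\mathcal S\cap\mathsf B|\le C|\mathcal R|/\sqrt{\kappa_{e_1}\kappa_{e_2}}$. Since $W$ is constant up to $C^d$ on $\mathsf B^+$, Lemma C.1 completes the proof. □

**Step III: Counting boxes.** The *label* of a box records $v$, the support, the vector $b$, the integer $\lfloor\log_2(J+1)\rfloor$, and the first state $s_*$ that maximizes $K_s$. The label determines $B$. It also determines $K_e$ when $b_e>0$, while $b_e=0$ means $N_e\ge y$.

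**Lemma C.3.** *If $\mathcal E$ packs $p$ trees, at most $C^{\bar d}2^{B/p}$ boxes with a given label meet $\mathcal S$.*

*Proof.* We consider only types in $\mathcal S$ with the given label, and fix one of them, $N'$. Let $\mathcal V=\{s:N'_s>0\}$. For another such type $N$, put $f_s=\log(N_s/N'_s)$ for $s\in\mathcal V$, and call $(\lfloor f_s\rfloor)_s$ its *profile*.

*Each profile accounts for at most $C^d$ boxes.* If $b_e=0$, then $N_e\ge y$, and so

$$\big|\log N_e-\log\max\{\mu_e,y\}\big|\le2\big|\sqrt{N_e}-\sqrt{\mu_e}\big|/\sqrt y.$$

Moreover, $\sum_e(\sqrt{N_e}-\sqrt{\mu_e})^2\le(G+H)\wedge2n\le2dy$, and the profile determines each $\mu_e$ up to a constant factor. Hence any two of the integer vectors $(\log_2K_e)_{e:\,b_e=0}$ arising from one profile are within Euclidean distance $C\sqrt d$. The claim follows from (B.3).

It remains to count profiles. Comparing $N$ and $N'$ entry by entry gives

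$$|f_s|\le\log\max\{2,n/y\}.\tag{C.3}$$

If $n\le dy$, this leaves at most $C^{\bar d}$ profiles. Assume from now on that $n>dy$, so that $G+H\le dy$ on $\mathcal S$.

*A cut inequality.* For a set $F$ of entries, write $N(F)=\sum_FN_e$ and $\mu(F)=\sum_F\mu_e$. The log-sum inequality gives $\varphi(N(F),\mu(F))\le dy$. Since $\mathrm e^w-1-w\ge|w|-1$,

$$\Big|\log\frac{\mu(F)}{N(F)}\Big|\le1+\frac{dy}{N(F)}\qquad\text{whenever }N(F)\ge1.\tag{C.4}$$

Let $U,U'$ partition either $\mathcal V$ or one strongly connected component. Let $F_+$ and $F_-$ be the sets of entries from $U$ to $U'$ and from $U'$ to $U$. The trajectory is in $U\cup U'$ during a single time interval, so $|N(F_+)-N(F_-)|\le1$.

Suppose that both counts are positive. They are then within a factor $2$ of each other, and each is at least $\frac12\max\{K_e,1\}$ for every $e\in F_+\cup F_-$. The same statements hold for $N'$. Since $\mu_e/\mu'_e=\mathrm e^{f_s}$ whenever $\mu'_e>0$, four applications of (C.4) give, for every such $e$,

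$$\min_Uf-\max_{U'}f\le\log\frac{\mu(F_+)}{\mu(F_-)}+\log\frac{\mu'(F_-)}{\mu'(F_+)}\le Cd\,2^{b_e}.\tag{C.5}$$

*A crude bound.* Sort a component by $f$ and apply (C.5) to each split of the sorted list. This shows that $f$ oscillates by at most $CSdy$ on the component. In a non-final component, apply (C.4) to the exit entry, for both $N$ and $N'$. This gives $|f_s|\le2(1+dy)$ at its source. If the final component lies in $\mathcal V$, the label fixes its total count up to a factor $8$, so there $\min f\le\log8$ and $\max f\ge-\log8$. Therefore

$$|f_s|\le CSdy\qquad\text{for all }s\in\mathcal V.\tag{C.6}$$

*The count.* List the states as $s_1,\dots,s_S$, starting with $\mathcal V$ in decreasing order of $f$. For $1\le j<S$, let $\beta_j$ be the minimum of $b_e$ over the entries of $\mathcal E$ that cross the cut after $s_j$, in either direction. We claim that

$$0\le f_{s_j}-f_{s_{j+1}}\le CSd\,2^{\beta_j}\qquad(j<|\mathcal V|).\tag{C.7}$$

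If $2^{\beta_j}=y$, this follows from (C.6). Otherwise a minimizing entry has count at least two. Both its ends then lie in $\mathcal V$, and the cut of $\mathcal V$ is crossed in both directions, so (C.5) applies.

Both $N_{s_*}$ and $N'_{s_*}$ lie in $[n/(2S),n]$, so $|f_{s_*}|\le\log(2S)$. Together with (C.7), this leaves at most $(CSd)^S2^{\sum_j\beta_j}$ profiles for each ordering.

Any $i$ of the $S-1$ cuts divide $\mathcal X$ into $i+1$ parts, so a spanning tree has at least $i$ edges that cross one or more of them. By Hall's theorem, the cuts can be matched to distinct tree edges that cross them. Hence $\sum_j\beta_j\le\sum_{e\in\text{tree}}b_e$. Add this inequality over the $p$ trees. They miss an entry of every row, and the pivot minimizes $b_e$ in its row, so $p\sum_j\beta_j\le B$. Finally, $S!\,(CSd)^S\le C^{\bar d}$. □

**Step IV: Summation.** Let $\mathcal E$ be thick. For positive integers $p,q$, the quantity $\frac12-\frac1p-\frac1q$ is at least $\frac1{42}$ whenever it is positive. By (C.2) and Lemmas C.2 and C.3, a label with $\lfloor\log_2(J+1)\rfloor=i$ contributes at most

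$$C^{\bar d}\,\mathrm e^{h/4}\,y^{d/2-1}\,\frac{2^i}n\,2^{-B/42}$$

to $W(\mathcal S)$. Every row has at least two entries, so $B\ge\frac12\sum_eb_e$, and $\sum_b2^{-B/42}\le C^d$. Since $J\le n$, we have $\sum_i2^i/n\le4$. The rest of the label takes at most $S^22^{|\mathcal E|}$ values. This proves (C.1) for thick patterns. By Remark 3.3, only the full pattern with $(S,A)=(3,1)$ remains.

### C.1 Three-state chains

Here $d=6$, $q=4$ and $H=0$, and (C.2) reads $B'\ge B/2$. If $n\le18y$, then (C.3) leaves a bounded number of boxes per label, and the summation of Step IV applies. Assume $n>18y$, so that (C.4) and (C.7) hold. Call a type *sticky* if $N_{ss}\ge y>N_{st}$ for all $s\ne t$. This property depends only on the label.

**Non-sticky types.** For each state, take the minimum of $b_e$ over the four off-diagonal entries incident to it. Let $\beta$ be the largest of these three minima. In every ordering, $\beta_1,\beta_2\le\beta$.

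There are at most $C2^\beta$ profiles per label. Indeed, if some off-diagonal entry has $b_e=0$, then one of $\beta_1,\beta_2$ vanishes. Otherwise some state $s$ has $b_e>0$ throughout its row, and $s\ne s_*$ because $n>18y$. Then $f_{s_*}$ is bounded, as is $f_s$ if it is defined. The remaining coordinate is at most $C2^\beta$ in absolute value, by (C.7).

Next we show $B'\ge3\beta$. Suppose that state $3$ attains $\beta$, and call an entry *deep* if $b_e\ge\beta$. Row $3$ has two deep non-pivots, and each other row has at least one. If any of the entries $11,12,21,22$ is deep, there are at least five deep non-pivots. If none is, these four entries form a bipartite cycle and precede all deep entries, so $e_1$ is not deep. In both cases three deep non-pivots remain after $e_1$ and $e_2$ are removed.

Thus $B'/2-\beta\ge B'/6\ge B/12$. The summation of Step IV bounds the weight of the non-sticky types by $C\mathrm e^{h/4}y^2$.

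**Sticky types.** Fix $v$ and a state with the largest $N_s$, which we name $3$. There are nine such choices. Fix also the off-diagonal counts. Put $k_s=\sum_{t\ne s}N_{st}<2y$ and $w_s=N_s\ge k_s+y$. Since $N_{ss}\ge w_s/3$, (B.2) gives

$$W(N)\le C\tau(N)\prod_{s\ne t}(1+N_{st})^{-1/2},\qquad\tau(N)\le\frac{3(k_1+1)(k_2+1)\,w_v}{w_1w_2w_3}.\tag{C.8}$$

For the second bound, each of the three trees has one edge incident to state $1$ and a different edge incident to state $2$. An off-diagonal count incident to $s$ is at most $k_s+1$.

We claim that, summing over the pairs $(w_1,w_2)$ that give types in $\mathcal S$,

$$\sum\tau(N)\le Cy.\tag{C.9}$$

If $k_s\ge1$, apply (C.4) to the off-diagonal entries out of $s$. It confines $\log w_s$ to a fixed interval of length $2+12y/k_s$. Hence, over the possible values of $w_s$,

$$\sum1/w_s\le Cy/k_s.\tag{C.10}$$

If $k_1=0$, then $v=1$, $k_2\ge1$ and $\tau\le Ck_2/(nw_2)$. Since $w_1\le n$, (C.9) follows from (C.10). The case $k_2=0$ is symmetric. So assume without loss of generality that $1\le k_1\le k_2$. By (C.8), it suffices to prove

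$$\sum\frac1{w_1w_2}\le\frac{Cy}{k_1k_2}.\tag{C.11}$$

Put $w_3=n-w_1-w_2$, and let $\Omega$ be the triangle on which $w_s\ge k_s+y$ for all $s$. If the sum is nonempty, then on $\Omega$ the cost $G$ is an affine function plus

$$\sum_s\big[(w_s-k_s)\log(w_s-k_s)-w_s\log w_s\big].$$

The $s$-th summand has second derivative at least $k_s/w_s^2$. Therefore

$$G+k_1\log w_1+k_2\log w_2\ \text{ is convex on }\Omega.\tag{C.12}$$

First consider the points with $|w_2\,\partial_2G|\ge k_2/2$. For fixed $w_1$, both functions $\partial_2G\pm k_2/(2w_2)$ increase, so these points form at most two intervals. On each interval, the shell condition confines $\log w_2$ to a range of length $2/k_2$. Since $w_2\ge k_2$, the sum of $1/w_2$ is at most $6/k_2$. Summing over $w_1$ with (C.10) gives the bound in (C.11). The points with $|w_1\,\partial_1G|\ge k_1/2$ are treated in the same way.

Let $w,w'$ be two of the remaining points. By (C.12),

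$$\sum_{i=1}^2k_i\frac{(w_i-w'_i)^2}{w_iw'_i}\le\big(\nabla G(w)-\nabla G(w')\big)\cdot(w-w')\le\sum_{i=1}^2\frac{k_i}2\,\frac{|w_i^2-w_i'^2|}{w_iw'_i}.$$

With $r_i=\max\{w_i/w'_i,\,w'_i/w_i\}$, this says $\sum_ik_i(r_i-4+3/r_i)\le0$. Thus $r_2\le8$ and $r_1\le8k_2/k_1$. The remaining points therefore lie in at most $C\sqrt{k_2/k_1}$ dyadic rectangles $[T_1,2T_1]\times[T_2,2T_2]$, each with $2T_i\ge k_i$.

On the intersection of such a rectangle with $\Omega$, Lemma B.1 applies with $\sigma_i^2=8T_i^2/k_i$. The rectangle contributes at most $C/\sqrt{k_1k_2}$ to (C.11). The total is at most $C/k_1\le Cy/(k_1k_2)$. This proves (C.11), and hence (C.9).

Finally, we sum over the off-diagonal counts. By flow balance, $j=N_{12}-N_{21}$ determines $N_{23}-N_{32}$ and $N_{31}-N_{13}$, and both are within one of $j$. Given $j$, the sum of $((1+N_{st})(1+N_{ts}))^{-1/2}$ for one pair of states is at most $C\log(4y/(1+|j|))$. By (C.8) and (C.9), the sticky types have weight at most

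$$Cy\sum_{|j|<y}\log^3\frac{4y}{1+|j|}\le Cy^2.$$

This proves (C.1) in the last case, and with it Theorem 4.2. □

## D Proof of Theorem 4.1

Regard $\{Z_i\}$ as an MDP with $S=m$, $A=1$ and the full pattern. Then $G_n=nI(L_n^{(2)})$, so (4.1) follows from (4.3).

For (4.2), put $\lambda=n/S^2$, $y=1+x/d$ and $r=\sqrt{\lambda y}$. If the constant in the hypotheses is large enough, then $4\le r\le\lambda/11$. Every balanced integer array of total $n$ with entries in $[\lambda/2,2\lambda]$ is a type with $v=u$ and $\tau\ge(4S)^{-S}$. By (B.2), it satisfies

$$W(N)\ge C^{-d}\lambda^{-d/2}.\tag{D.1}$$

**Step I: Many types of small cost.** Let $\mathcal N$ be the set of balanced arrays with $|N_e-\lambda|\le r/2$ for all $e$. On $\mathcal N$,

$$G(N)\le\sum_e\varphi(N_e,\lambda)\le S^2y/4\le x+d.$$

There are at least $(r/4)^{S^2}$ integer matrices with entries in $[0,r/4]$. Their total and their $S-1$ independent imbalances take at most $(S^2r)^S$ joint values. So at least $C^{-d}r^d$ of the matrices share all these values. Subtract one such matrix from each of them, and add a fixed symmetric integer matrix of total $n$ with entries within $1$ of $\lambda$. This shows $|\mathcal N|\ge C^{-d}r^d$.

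**Step II: Moving to the required cost.** Let $\gamma_{st}=(-1)^{s+t}$ for $s,t\le2\lfloor S/2\rfloor$, and $\gamma_{st}=0$ otherwise. The row and column sums of $\gamma$ vanish, and it has between $d/2$ and $2d$ nonzero entries. For $N\in\mathcal N$ and $|j|\le5r$, the entries of $N+j\gamma$ lie in $[\lambda/2,2\lambda]$. The function $\psi(j)=G(N+j\gamma)$ satisfies

$$\psi''(j)\ge\frac d{4\lambda},\qquad|\psi'(j)|=\Big|\sum_e\gamma_e\log\frac{N_e+j\gamma_e}\lambda\Big|\le\frac{Cdr}\lambda.$$

Changing the sign of $\gamma$ if necessary, assume $\psi'(0)\ge0$. Then $\psi$ increases on $[0,5r]$, and $\psi(4r)\ge2dy\ge x+d\ge\psi(0)$. Choose $j_0\in[0,4r]$ with $\psi(j_0)=x+d$. Since $1\le\lambda/r\le r$, the interval $[j_0,j_0+\lambda/r]$ contains at least $\lambda/(2r)$ integers. At each of them, $x\le\psi\le x+Cd$.

A line $N+\mathbb Z\gamma$ meets $\mathcal N$ in at most $r+1$ points, so at least $C^{-d}r^{d-1}$ distinct lines meet $\mathcal N$. By (B.2) and (D.1), the probability in (4.2) is at least

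$$C^{-d}\,r^{d-1}\,\frac\lambda r\,\lambda^{-d/2}\,\mathrm e^{-x}=C^{-d}y^{d/2-1}\mathrm e^{-x}.\qquad\square$$

## E Proof of Proposition 4.4

**Part (a).** Let the $X_i$ be independent and uniform, and let $n=S^2$. Then

$$G_n=\sum_{s,t}N_{st}\log N_{st}-\sum_s\varphi(N_s,S).$$

By (B.1), the last sum has expectation at most $S$. For $s\ne t$, occurrences of the transition $st$ cannot overlap. The $j$-th factorial moment of $N_{st}$ is therefore $j!\binom{n-j+1}jS^{-2j}$, which tends to $1$ as $S\to\infty$. Hence $N_{st}$ converges in law to a Poisson variable $Y$ of mean one. By Fatou's lemma,

$$\liminf_{S\to\infty}\frac{\mathbb EG_n}d\ge\mathbb E[Y\log Y]=\mathrm e^{-1}\sum_{j\ge2}\frac{\log j}{(j-1)!}>0.57.$$

Domination with shift $d/20$ would imply $\mathbb EG_n\le0.55\,d$, a contradiction.

**Part (b).** The upward entries form one spanning tree and the downward entries form another. In what follows, the positive constants $c_S$ and $C_S$ depend only on $S$. Suppose that the stated bound holds. By (B.2), $W(j\le G<j+1)\le\mathrm e^{j+1}\mathbb P(G_n\ge j)$. Summing over $j$ gives

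$$W(G\le x)\le C_S(1+x)^{S-1}\tag{E.1}$$

for all kernels in the pattern and all $n$ and $x$.

Let $x$ be a large power of two, and take $n$ sufficiently large in terms of $x$ and $S$. Start at $u=1$, and give every off-diagonal entry of the pattern probability $x/n$. For each power of two $K\in[1,x]$, consider the types with $v=1$ and

$$N_{s,s+1}=N_{s+1,s}=k_s\in[K,2K),\qquad\frac{n\,\mathrm e^{-x/K}}{2S}\le N_s\le\frac n{2S}\quad(s\ge2).$$

The remaining time, which is at least $n/2$, is spent in state $1$.

Each off-diagonal term of $G$ is at most $2K(\log(4S)+x/K)+x$. By (B.1), each diagonal term is at most $Cx^2/N_s\le1$. So all these types have $G\le C_Sx$.

Here $\tau=\prod_{s\ge2}k_{s-1}/N_s$ and $N_{ss}\ge N_s/2$, so (B.2) gives $W\ge c_S\prod_{s\ge2}N_s^{-1}$. Summing over the $k_s$ and the $N_s$, each value of $K$ contributes weight at least

$$c_SK^{S-1}\Big(\frac x{2K}\Big)^{S-1}=c_S\Big(\frac x2\Big)^{S-1}.$$

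The families for different $K$ are disjoint, and there are more than $\log_2x$ of them. Thus $W(G\le C_Sx)\ge c_Sx^{S-1}\log x$, which contradicts (E.1) for large $x$. □
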